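# Continuous analogues for the full parabolic estimation problem: convergence from arbitrary initial states, uniformly in the time horizon

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Continuous analogues solve PDE-constrained estimation problems by simulating a differential equation. We construct analogues that carry the solution of the parabolic PDE as a state variable. They apply to reaction–diffusion–advection systems in dimension at most three, with globally Lipschitz kinetics, that start from a steady state. The dynamics may be multistable or chaotic. The data are sufficiently fine pixel averages of all species in an arbitrarily small window.

Under a quantitative identifiability assumption and for small noise, a suitably weighted penalty functional has a unique global minimizer. Its projected gradient flow converges to it exponentially from every initial state and every parameter in a ball around the true one. The radius, the rate, the resolution and the noise threshold do not depend on the duration of the experiment. If the parameters enter affinely and are excited in the window, the initial parameter is arbitrary too, and there is no other stationary point. If the linearized forward problem is boundedly invertible, a flow with a multiplier converges likewise to the global minimizer of the exactly constrained problem.

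## 1. Introduction

A common experiment lets a system settle in a steady state, perturbs it and records the response. Fitting a PDE model to such data is an optimization problem with an elliptic and a parabolic constraint. The problem is not convex. Several steady states may coexist, and for oscillatory or chaotic dynamics the number of local minima grows with the duration $T$ of the experiment [1].

Boiger, Fiedler, Hasenauer and Kaltenbacher [2], building on [3,4], introduced continuous analogues for this problem. They proved local exponential stability under monotonicity assumptions, after eliminating the parabolic constraint with its solution operator. They left two questions open: how to treat the parabolic solution as a state variable, and how to obtain global convergence.

We answer both questions for a class of reaction–diffusion–advection systems, and the first answer leads to the second. We assume globally Lipschitz kinetics and sufficiently fine pixel data for all species in some window, however small. We assume no monotonicity. For small noise, we prove the following.

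- If the parameters enter affinely and are excited in the window, a weighted penalty functional has exactly one stationary point. Its projected gradient flow converges to this point from every starting guess. The unknown parameters may include the diffusion coefficients.
- If the parameters are only stably identifiable, they may enter nonlinearly and act anywhere. The flow still converges from every initial state, and the number of parameter starts needed does not depend on $T$.
- If, in addition, the linearized forward problem is invertible, the convergence results extend to the global minimizer of the exactly constrained problem.

The constants depend on $T$ only through the identifiability and regularity bounds and, in the last item, the norm of the inverse. For exact data, the first two items already solve the constrained problem.

Keeping the state as an unknown is the principle of multiple shooting [5] and of all-at-once and penalty methods [6,7]. The closest earlier work is convexification by Carleman weights, due to Klibanov and co-workers [8–10]; see also [11]. We take from it the idea that a Carleman weight makes the nonlinearity a small perturbation. Those results concern a fixed time interval and a continuum of data.

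Nudging recovers states and parameters over long times from finitely many observables spread over the whole domain [12,13]. With observations in a subdomain, recovery up to a prescribed tolerance is proved in [14]. Flows on spaces of trajectories appear in [15]. Stability estimates are combined with finitely many measurements or with a global search in [16,17], where the search effort depends on the forward map. To our knowledge, none of these works gives convergence to the global minimizer from arbitrary states, with local pixel data, uniformly in $T$.

Sections 2 and 3 describe the models and the estimation problems, and Section 4 defines the flows. Section 5 contains the theorems and their proofs. Section 6 examines the assumptions. Section 7 shows by examples that the result fails for the reduced formulation and for the unweighted penalty functional.

## 2. Mathematical model

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded, connected, smooth domain. Let $T\ge2$ be an integer; other horizons $T\ge2$ reduce to this case by a bounded rescaling of time. The concentrations $u(t,x)\in\mathbb R^{n_u}$ satisfy homogeneous Neumann conditions and

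$$u_t=\mathcal C(\theta,t,u)\quad(0<t\le T),\qquad 0=\mathcal C(\theta,0,u(0)),\tag{1}$$

where

$$\mathcal C(\theta,t,u)=D(\theta)\Delta u-v(\theta,t,x)\cdot\nabla u+f(\theta,t,x,u).$$

The coefficients $v$ and $f$ at $t=0$ describe the unperturbed system. They need not be related to those at $t>0$. We fix a bound $A\ge1$.

**Assumption 2.1:** *The set $\Theta\subset\mathbb R^{n_\theta}$ is compact and convex with diameter at most $A$. The coefficients are measurable in $(t,x)$ and $C^2$ in $(\theta,u)$. For $\theta$ in a neighbourhood of $\Theta$, the following holds.*

- *$D(\theta)$ is diagonal with entries at least $1/A$.*
- *$D$, $v$ and their first and second $\theta$-derivatives are bounded by $A$.*
- *$|f_u|+|f_{uu}|+|f_{\theta u}|\le A$ and $|f|+|f_\theta|+|f_{\theta\theta}|\le A(1+|u|)$.*

To treat both equations in (1) together, let $\nu$ be Lebesgue measure on $[0,T]$ plus a unit mass at $0$. Set $\partial u=u_t$ for $t>0$ and $\partial u=0$ at $t=0$. Let $Y=L^2(\nu;L^2(\Omega)^{n_u})$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For a weight $\rho(t,x)\ge0$, write $\langle q,\tilde q\rangle_\rho=\langle\rho q,\tilde q\rangle$ and $\|q\|_\rho^2=\langle q,q\rangle_\rho$.

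Let $H_N^2$ consist of the functions in $H^2(\Omega)^{n_u}$ with zero normal derivative. The state space is the Hilbert space

$$W=\{u\in H^1(0,T;L^2)\cap L^2(0,T;H^2_N):u(0)\in H^2_N\},\qquad\|u\|_W^2=\|\partial u\|^2+\|(1-\Delta)u\|^2 .$$

We put $X=\mathbb R^{n_\theta}\times W$ with $\|(\vartheta,e)\|_X^2=T|\vartheta|^2+\|e\|_W^2$. For $z=(\theta,u)$, system (1) becomes

$$E(z):=\partial u-\mathcal C(\theta,\cdot,u)=0\quad\text{in }Y.$$

Let $I_1=[0,1]$ and $I_k=(k-1,k]$ for $2\le k\le T$. A subscript $k$ on a norm restricts the time integral to $I_k$, and $\|(\vartheta,e)\|_{X,k}^2=|\vartheta|^2+\|e\|_{W,k}^2$. Each squared norm is thus the sum of its $T$ local parts. The subscript $\mathrm{ul}$ (uniformly local) denotes the maximum of the local norms.

**Assumption 2.2:** *The true pair $z^\dagger=(\theta^\dagger,u^\dagger)$ satisfies $E(z^\dagger)=0$ and $\|u^\dagger\|_{W,\mathrm{ul}}\le A$. The ball of radius $1/A$ around $\theta^\dagger$ lies in $\Theta$.*

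## 3. Parameter estimation problem

The window $\omega$ is any open cube with closure in $\Omega$. We divide it into $N^d$ congruent pixels, and each interval $(k-1,k]$ into $N$ equal frames. The time $t=0$ is one further frame. The observation operator $B$ replaces a function by its mean on each cell (frame $\times$ pixel), and by zero outside $\omega$. It is an orthogonal projection of finite rank in $Y$. The data $y$ lie in its range, and the noise level is

$$\delta=\|y-Bu^\dagger\|_{\mathrm{ul}} .$$

Thus $\delta$ measures the noise per unit of time.

### 3.1. Exact constraints

The full least-squares problem, which corresponds to [2, Equation (4)], is

$$\min_{z\in\Theta\times W}\ \tfrac12\|Bu-y\|^2\quad\text{s.t.}\quad E(z)=0.\tag{2}$$

### 3.2. Relaxed constraints

For a weight $\rho$ and a number $\mu>0$, the relaxed problem is

$$\min_{z\in\Theta\times W}\ J(z):=\tfrac12\|E(z)\|_\rho^2+\tfrac\mu2\|Bu-y\|^2.\tag{3}$$

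For $\delta=0$ and $\rho>0$, the two problems have the same global minimizers.

## 4. Continuous analogues of the full problem

Let $\Theta_0\subset\Theta$ be closed and convex, and let $\mathcal N$ denote normal cones. The gradient $\nabla_u$ is taken in $W$. For problem (3), we use

$$\frac{d\theta}{dr}\in-\frac1T\nabla_\theta J(z)-\mathcal N_{\Theta_0}(\theta),\qquad\frac{du}{dr}=-\lambda\nabla_uJ(z).\tag{4}$$

Here $r$ is the artificial time, and $\lambda>0$ plays the role of the retraction factor in [2].

For problem (2), put $\mathcal L(z,p)=J(z)+\langle p,E(z)\rangle$ and $P=\{p\in Y:\|p\|_{\mathrm{ul}}\le\sigma\}$. We use a flow of Arrow–Hurwicz type [18]:

$$\frac{d\theta}{dr}\in-\frac1T\nabla_\theta\mathcal L-\mathcal N_{\Theta_0}(\theta),\qquad\frac{du}{dr}=-\lambda\nabla_u\mathcal L,\qquad\frac{dp}{dr}\in E(z)-\mathcal N_P(p).\tag{5}$$

Neither flow solves the model or its sensitivity equations. The only operator to be inverted is the Riesz operator of $W$, which is linear and independent of $z$.

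A Lipschitz vector field minus the normal cone of a closed convex set generates a unique locally Lipschitz trajectory from each point of that set [19, Chapter III]. By Section 5.1, our vector fields are Lipschitz on bounded sets. Solutions of (4) and (5) therefore exist as long as they remain bounded.

## 5. Stability and convergence to the global optimum

We need one of the next two assumptions. Both involve a constant $\gamma>0$.

**Assumption 5.1:** *The parameter is stably identifiable from the window, i.e.*

$$\|E(\theta,u)\|^2+\|1_\omega(u-u^\dagger)\|^2\ge\gamma T|\theta-\theta^\dagger|^2\quad\text{for all }(\theta,u)\in\Theta\times W.$$

**Assumption 5.2:** *The coefficients $D,v,f$ are affine in $\theta$. The function $\xi=\mathcal C_\theta(\theta^\dagger,\cdot,u^\dagger)$ satisfies $\|\xi\|^2_{H^1((0,T)\times\omega)}\le AT$, and its value at the atom $t=0$ has $H^1(\omega)$ norm at most $A$. For an open set $\omega_0$ with closure in $\omega$,*

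$$\|1_{\omega_0}\xi\vartheta\|^2\ge\gamma T|\vartheta|^2\quad\text{for all }\vartheta\in\mathbb R^{n_\theta}.$$

The last assumption is used only for flow (5).

**Assumption 5.3:** *The operator $E_u(z^\dagger):W\to Y$ has an inverse of norm at most $K$.*

A constant is called *uniform* if it depends only on $\Omega,\omega,\omega_0,n_u,n_\theta,A$ and $\gamma$. In particular, it is independent of $T$, $N$, $z^\dagger$ and $y$. The letters $c,C$ denote positive uniform constants unless further dependence is stated.

Given a radius $\varepsilon_\theta$, a start $z(0)=(\theta^0,u^0)$ is *admissible* in the following cases. In both, $u^0\in W$ is arbitrary.

- Under Assumption 5.1: $|\theta^0-\theta^\dagger|\le\varepsilon_\theta$, with $\Theta_0=\{\theta\in\Theta:|\theta-\theta^0|\le2\varepsilon_\theta\}$.
- Under Assumption 5.2: $\theta^0\in\Theta$ is arbitrary, with $\Theta_0=\Theta$.

**Theorem 5.1:** *Let Assumptions 2.1 and 2.2 hold, together with Assumption 5.1 or 5.2. There are positive uniform constants $\mu,\varepsilon_\theta,\delta_0,C$ and a weight $\rho$ with $1/C\le\rho\le C$ such that the following holds for $N\ge\sqrt\mu$ and $\delta\le\delta_0$. The weight depends only on $T$ and on the quantities that determine uniform constants.*

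1. *Problem (3) has exactly one global minimizer $z^*$, and $\|z^*-z^\dagger\|_{X,\mathrm{ul}}\le C\delta$.*
2. *For every $\lambda>0$ and every admissible start, the solution of (4) exists for all $r\ge0$, and*
$$\|z(r)-z^*\|_X\le C_\lambda \mathrm e^{-\alpha_\lambda r}\|z(0)-z^*\|_X .$$
*The constants $C_\lambda,\alpha_\lambda>0$ are uniform apart from their dependence on $\lambda$.*
3. *Under Assumption 5.2, problem (3) has no stationary point other than $z^*$.*

**Theorem 5.2:** *In the setting of Theorem 5.1, let Assumption 5.3 hold as well. There are a uniform $\sigma>0$ and constants $\delta_K,C_K>0$, uniform apart from their dependence on $K$, such that the following holds for $N\ge\sqrt\mu$ and $\delta\le\delta_K$.*

1. *Problem (2) has exactly one global minimizer $z^*$. It has a multiplier $p^*\in P$, and $\|z^*-z^\dagger\|_{X,\mathrm{ul}}+\|p^*\|_{\mathrm{ul}}\le C_K\delta$.*
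2. *For every $\lambda>0$, every admissible start and every $p(0)\in P$, the solution of (5) exists for all $r\ge0$. It converges exponentially to $(z^*,p^*)$ in $X\times Y$, with constants that are uniform apart from their dependence on $\lambda$ and $K$.*

The proofs occupy Sections 5.1–5.5. Their core is Proposition 5.1, a monotonicity estimate that allows state errors of any size.

### 5.1. Elementary estimates

Let $\bar z=(\bar\theta,\bar u)$ and $z=\bar z+(\vartheta,e)$ lie in $\Theta\times W$, and let $\tilde h=(\tilde\vartheta,\tilde e)\in X$. Write $[e]=(|e|^2+|\nabla e|^2)^{1/2}$ and $[e]_2=[e]+|\Delta e|$. Assumption 2.1 gives the pointwise bound

$$|(E'(z)-E'(\bar z))\tilde h|\le C\big(|\vartheta|[\tilde e]_2+|\tilde\vartheta|[e]_2+|e||\tilde e|+|\vartheta||\tilde\vartheta|(1+[\bar u]_2)\big).$$

We have $\sup_{I_k}\|e(t)\|_{H^1}\le C\|e\|_{W,k}$ and $H^1(\Omega)\subset L^4(\Omega)$. Hence $E$ is Fréchet differentiable, and $E'$ is Lipschitz on bounded sets. If $\|\bar u\|_{W,\mathrm{ul}}\le A+1$, then for all $z$ and $k$,

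$$\|(E'(z)-E'(\bar z))\tilde h\|_k\le C\|z-\bar z\|_{X,k}\|\tilde h\|_{X,k},\tag{6}$$

$$\|E'(\bar z)\tilde h\|_k\le C\|\tilde h\|_{X,k},\quad\|E_u(z)\tilde e\|_k\le C\|\tilde e\|_{W,k},\quad\|E(z)-E(\bar z)\|_k\le C\|z-\bar z\|_{X,k}.\tag{7}$$

For $\theta\in\Theta$, put $L=\partial-D(\theta)\Delta$. Integration by parts gives

$$\int_0^T\|Le\|_{L^2}^2dt=\int_0^T\big(\|e_t\|_{L^2}^2+\|D\Delta e\|_{L^2}^2\big)dt+\Big[\|D^{1/2}\nabla e\|_{L^2}^2\Big]_0^T .$$

Since $\|D^{1/2}\nabla e(0)\|_{L^2}^2=((Le)(0),e(0))_{L^2}$, it follows that

$$\|e\|_W\le C(\|Le\|+\|e\|).\tag{8}$$

Finally, set $\|e\|_\omega^2=\|1_\omega[e]\|^2+\|e(T)\|_{L^2(\omega)}^2$. Poincaré's inequality on the cells yields $\|1_\omega e-Be\|\le CN^{-1}\|e\|_W$. Together with interpolation in space and the trace inequality in time, this gives, for $N\ge\sqrt\mu$,

$$\|e\|_\omega^2\le C\|1_\omega e\|\,\|e\|_W\le C\mu^{-1/2}\big(\|e\|_W^2+\mu\|Be\|^2\big).\tag{9}$$

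### 5.2. Construction of the weight

**Lemma 5.1:** *For every $\varepsilon>0$ there are a weight $w$ and a constant $C_\varepsilon$, uniform apart from its dependence on $\varepsilon$, such that $1/C_\varepsilon\le w\le C_\varepsilon$ and*

$$\|[e]\|_w^2\le\varepsilon\|Le\|_w^2+C_\varepsilon\|1_\omega e\|^2\qquad\text{for all }e\in W,\ \theta\in\Theta .$$

**Proof:** Constants in this proof may depend on $\varepsilon$. We use the Carleman estimate of Fursikov and Imanuvilov for Neumann conditions [20,21]. It provides a smooth function $\beta>0$ on $\overline\Omega$ and constants $s_0,C_0$, depending only on $\Omega$ and $\omega$, with the following property. Let $\tau>0$, $s\ge s_0(\tau+\tau^2)$ and $g=1/(t(\tau-t))$. Then every scalar $q\in H^1(0,\tau;L^2)\cap L^2(0,\tau;H^2_N)$ satisfies

$$\int_0^\tau\!\!\int_\Omega \mathrm e^{-2sg\beta}\big(sg|\nabla q|^2+s^3g^3q^2\big)\le C_0\int_0^\tau\!\!\int_\Omega \mathrm e^{-2sg\beta}\big(|q_t-\Delta q|^2+1_\omega s^3g^3q^2\big).$$

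For a species with diffusion coefficient $D_i\in[1/A,A]$, rescale time by $D_i$. Apply the estimate with $\tau=D_i$ and with $D_i^2s$ in place of $s$. Every species then has the same weight $\varpi=\exp(-2s\beta(x)/(t(1-t)))$ on $(0,1)$. For large $s$, summing over species gives

$$\int_0^1\!\!\int_\Omega\varpi[q]^2\le\varepsilon\int_0^1\!\!\int_\Omega\varpi|q_t-D\Delta q|^2+C\int_0^1\!\!\int_\omega|q|^2.\tag{10}$$

Extend $\varpi$ by zero in time, and define

$$w_0(t,x)=\sum_{j=0}^{2T-2}\varpi(t-j/2,x)\quad(t>0),\qquad w_0(0,x)=\int_0^1\varpi(t,x)\,dt .$$

Then $w_0\le2$, and $w_0\ge c$ for $t\in\{0\}\cup[\frac14,T-\frac14]$. Apply (10) to the time shifts of $e$ and to the time-independent function $e(0)$. Adding the results gives

$$\|[e]\|_{w_0}^2\le\varepsilon\|Le\|_{w_0}^2+C\|1_\omega e\|^2.\tag{11}$$

Near the two ends of the time interval, we use the energy inequality

$$\tfrac d{dt}\|e\|_{L^2}^2+\tfrac2A\|\nabla e\|_{L^2}^2\le2\|Le\|_{L^2}\|e\|_{L^2}.$$

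Multiply it by $\mathrm e^{-\Lambda(t-t_0)}$, and bound its right-hand side by $\frac2\Lambda\|Le\|_{L^2}^2+\frac\Lambda2\|e\|_{L^2}^2$. For large $\Lambda$, integration yields

$$\int_{t_0}^{t_0+1}\mathrm e^{-\Lambda(t-t_0)}\|e\|_{H^1}^2dt\le\varepsilon\int_{t_0}^{t_0+1}\mathrm e^{-\Lambda(t-t_0)}\|Le\|_{L^2}^2dt+C\|e(t_0)\|_{L^2}^2 .$$

The energy inequality also gives

$$\|e(T-1)\|_{L^2}^2\le C\int_{T-3/2}^{T-1}\big(\|e\|_{L^2}^2+\|Le\|_{L^2}^2\big)dt.$$

Let $w_1$ be the sum of the weights $\mathrm e^{-\Lambda(t-t_0)}1_{(t_0,t_0+1]}$ for $t_0=0$ and $t_0=T-1$. By the lower bound on $w_0$,

$$\|[e]\|_{w_1}^2\le\varepsilon\|Le\|_{w_1}^2+C'\big(\|e\|_{w_0}^2+\|Le\|_{w_0}^2\big).\tag{12}$$

Put $w=w_0+\varepsilon'w_1$, where $\varepsilon'C'=\min\{\varepsilon,\frac12\}$. This weight has the required upper and lower bounds. Inequalities (11) and (12) give the claim with $4\varepsilon$ in place of $\varepsilon$. ∎

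Call $l\in Y$ a *lower-order term* for $e$ if $|l|\le A_1[e]$ pointwise. We fix the uniform constant $A_1$ large enough to cover the contributions of $v$ and $f$ in the expansions below. It depends only on $A$ and the dimensions. From now on, $w$ is the weight of Lemma 5.1 for $\varepsilon=1/(24A_1^2)$.

**Lemma 5.2:** *For $\theta\in\Theta$, $e\in W$, lower-order terms $l_1,l_2$ and any $q_1,q_2\in Y$,*

$$\langle Le+l_1+q_1,\,Le+l_2+q_2\rangle_w\ge c\|e\|_W^2-C\big(\|q_1\|^2+\|q_2\|^2+\|e\|_\omega^2\big).$$

**Proof:** In any real Hilbert space,

$$(a+b_1,a+b_2)\ge\tfrac12|a|^2-\tfrac32\big(|b_1|^2+|b_2|^2\big).\tag{13}$$

By Lemma 5.1, the left-hand side of the claim is therefore at least

$$\tfrac14\|Le\|_w^2-C\big(\|q_1\|^2+\|q_2\|^2+\|e\|^2_\omega\big).$$

By (8) and Lemma 5.1, $\|e\|_W^2\le C(\|Le\|_w^2+\|e\|_\omega^2)$. ∎

### 5.3. Localization in time

Let $\mu$ and the bounds on $\rho$ be uniform, and write $E^\dagger=E'(z^\dagger)$. For $h=(\vartheta,e)$ and $\tilde h=(\tilde\vartheta,\tilde e)$, define

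$$\mathfrak b(h,\tilde h)=\langle E^\dagger h,E^\dagger\tilde h\rangle_\rho+\mu\langle Be,B\tilde e\rangle .$$

For problem (3), put $\mathcal H=X$ and $\mathfrak a=\mathfrak b$. For problem (2), impose Assumption 5.3 and put $\mathcal H=X\times Y$ and

$$\mathfrak a\big((h,p),(\tilde h,\tilde p)\big)=\mathfrak b(h,\tilde h)+\langle p,E^\dagger\tilde h\rangle+\langle E^\dagger h,\tilde p\rangle .$$

In the second case, the constants in this subsection may also depend on $K$.

Let $\mathcal H_0$ be the subspace where $\vartheta=0$. For a functional $\ell$, let $|\ell|_*$ be the least constant such that $|\ell(\zeta)|\le|\ell|_*\sum_k\|\zeta\|_{\mathcal H,k}$ for all $\zeta$. The next proof uses the exponential conjugation of Combes and Thomas [22]; see [23] for related estimates in optimization.

**Lemma 5.3:** *Suppose that $\mathfrak b(h,h)\ge c\|h\|_X^2$ for all $h$. Then the equation $\mathfrak a(\zeta,\cdot)=\ell$, posed on $\mathcal H$ or on $\mathcal H_0$, has a unique solution, and $\|\zeta\|_{\mathcal H,\mathrm{ul}}\le C|\ell|_*$.*

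**Proof:** For $\mathfrak a=\mathfrak b$, the Lax–Milgram theorem gives unique solvability on both spaces, with $\|\zeta\|_{\mathcal H}\le C\|\ell\|$ in the dual norm. In the other case, Brezzi's theorem [24] gives the same conclusion, because $\mathfrak b$ is coercive and the constraint operator has a right inverse of norm at most $K$.

Consider $\mathcal H_0$ first. Fix $j$, and let $\phi(t)=\mathrm e^{-s|t-j|}$ with $0<s\le1$. Then

$$\|\phi\zeta-\phi(k)\zeta\|_{\mathcal H,k}\le Cs\,\phi(k)\|\zeta\|_{\mathcal H,k}.$$

The form $\mathfrak a$ is a sum of forms on the intervals $I_k$, each uniformly bounded in the local norm. For small $s$, it follows that

$$|\mathfrak a(\phi\zeta,\tilde\zeta)-\mathfrak a(\zeta,\phi\tilde\zeta)|\le Cs\|\phi\zeta\|_{\mathcal H}\|\tilde\zeta\|_{\mathcal H}.$$

The Cauchy–Schwarz inequality in $k$ gives $|\ell(\phi\tilde\zeta)|\le Cs^{-1/2}|\ell|_*\|\tilde\zeta\|_{\mathcal H}$. Hence

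$$\|\phi\zeta\|_{\mathcal H}\le Cs^{-1/2}|\ell|_*+Cs\|\phi\zeta\|_{\mathcal H}.$$

Fix $s$ small enough to absorb the last term. This gives $\|\zeta\|_{\mathcal H,j}\le C|\ell|_*$ for every $j$.

On $\mathcal H$, we have $\sqrt T|\vartheta|\le C\|\ell\|\le C\sqrt T|\ell|_*$. The remaining part of $\zeta$ solves the equation on $\mathcal H_0$ with right-hand side $\ell-\mathfrak a((\vartheta,0),\cdot)$. This functional has $|\cdot|_*$-norm at most $C|\ell|_*$, so the first case applies. ∎

**Lemma 5.4:** *Under the hypothesis of Lemma 5.3, the following holds for $\delta\le c$. For problem (3), there is $z^*$ with $J'(z^*)=0$, and we set $p^*=0$. For problem (2), there is $(z^*,p^*)$ with $\mathcal L_z(z^*,p^*)=0$ and $E(z^*)=0$. In both cases,*

$$\|z^*-z^\dagger\|_{X,\mathrm{ul}}+\|p^*\|_{\mathrm{ul}}\le C\delta .$$

**Proof:** Write $z=z^\dagger+h$ and $\zeta=(h,p)$, omitting $p$ and $\tilde p$ for problem (3). The equations to be solved are

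$$\mathfrak a(\zeta,\tilde\zeta)=\mu\langle y-Bu^\dagger,B\tilde e\rangle-\mathcal R(\zeta)\tilde\zeta\quad\text{for all }\tilde\zeta,$$

where

$$\mathcal R(\zeta)\tilde\zeta=\langle\rho E(z)+p,(E'(z)-E^\dagger)\tilde h\rangle+\langle E(z)-E^\dagger h,\rho E^\dagger\tilde h+\tilde p\rangle .$$

The data term has $|\cdot|_*$-norm at most $\mu\delta$, and $\mathcal R(0)=0$. On the uniformly local ball of radius $s\le1/A$, estimates (6) and (7) give

$$|\mathcal R(\zeta_1)-\mathcal R(\zeta_2)|_*\le Cs\|\zeta_1-\zeta_2\|_{\mathcal H,\mathrm{ul}}.$$

By Lemma 5.3, the contraction principle applies on a ball of radius $C\delta$ when $\delta\le c$. ∎

### 5.4. The monotonicity estimate

**Proposition 5.1:** *Under the assumptions of Theorem 5.1, there are a weight $\rho$ as in that theorem and positive uniform constants $\mu,\eta,\sigma_0,c_0$ with the following properties for $N\ge\sqrt\mu$.*

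*The form $\mathfrak b$ is uniformly coercive. Moreover, let $\bar z$ and $z=\bar z+h$, $h=(\vartheta,e)$, lie in $\Theta\times W$, with $\|\bar z-z^\dagger\|_{X,\mathrm{ul}}\le\sigma_0$. In the case of Assumption 5.1, suppose also that $|\vartheta|\le\sigma_0$. Put $\kappa=\min\{1,\eta/|\vartheta|\}$ and $h_\kappa=(\kappa\vartheta,e)$. Then*

$$\langle E(z)-E(\bar z),E'(z)h_\kappa\rangle_\rho+\mu\|Be\|^2\ge c_0\|h\|_X^2.\tag{14}$$

*In the case of Assumption 5.1, every $z\in\Theta\times W$ also satisfies*

$$\|z-z^\dagger\|_X^2\le C\big(\|E(z)\|_\rho^2+\mu\|B(u-u^\dagger)\|^2\big).\tag{15}$$

The factor $\kappa$ shortens the parameter component of the test direction. This allows large errors in the diffusion coefficients, which are not lower-order perturbations.

**Proof under Assumption 5.2:** Choose $\chi\in C_c^\infty(\omega)$ with $0\le\chi\le1$ and $\chi=1$ on $\omega_0$. We take $\rho=w+M\chi^2$. The constants are chosen in the order $\eta$, $M$, and then $\mu$ and $\sigma_0$.

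Put $\bar\xi=\mathcal C_\theta(\bar\theta,\cdot,\bar u)$ and $G=\kappa(D(\theta)-D(\bar\theta))\Delta e$. Affine dependence on $\theta$ gives

$$E(z)-E(\bar z)=Le+l_1-\bar\xi\vartheta,\qquad E'(z)h_\kappa=Le+l_2-\kappa\bar\xi\vartheta-G,$$

with lower-order terms $l_1,l_2$. Furthermore,

$$|G|\le C\eta|\Delta e|,\qquad\|\bar\xi\vartheta\|\le C\sqrt T|\vartheta|,\qquad\|(\bar\xi-\xi)\vartheta\|\le C\sigma_0\sqrt T|\vartheta|.$$

For small $\eta$, Lemma 5.2 yields

$$\langle E(z)-E(\bar z),E'(z)h_\kappa\rangle_w\ge c_1\|e\|_W^2-C_1\big(T|\vartheta|^2+\|e\|_\omega^2\big).\tag{16}$$

The same product with weight $\chi^2$ equals $Q_1+Q_2-Q_3$, where

$$Q_1=\langle Le+l_1,Le+l_2-G\rangle_{\chi^2},\qquad Q_2=\kappa\|\chi\bar\xi\vartheta\|^2,$$

$$Q_3=\langle\chi^2\bar\xi\vartheta,(1+\kappa)Le+\kappa l_1+l_2-G\rangle .$$

Applying (8) to $\chi e$ gives $\|\chi\Delta e\|\le C(\|\chi Le\|+\|e\|_\omega)$. By (13), we obtain $Q_1\ge-C\|e\|_\omega^2$ if $\eta\le1$ is small enough. We now fix $\eta$.

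Since $\kappa\ge\eta/A$, the excitation condition gives $Q_2\ge cT|\vartheta|^2$ for small $\sigma_0$.

In $Q_3$, replacing $\bar\xi$ by $\xi$ causes an error of at most $C\sigma_0\sqrt T|\vartheta|\|e\|_W$. After this replacement, integrate the terms containing $\Delta e$ by parts once in space, and the term containing $e_t$ once in time. The time traces of $\xi|_{t>0}$ have $L^2(\omega)$ norm at most $C\sqrt T$. Those of $e$ are bounded by $\|e\|_\omega$. Hence

$$|Q_3|\le C\sqrt T|\vartheta|\big(\|e\|_\omega+\sigma_0\|e\|_W\big).$$

Young's inequality now gives

$$Q_1+Q_2-Q_3\ge c_2T|\vartheta|^2-C_2\big(\|e\|_\omega^2+\sigma_0^2\|e\|_W^2\big).\tag{17}$$

Take $M=(C_1+1)/c_2$. By (16) and (17), the left-hand side of (14) is at least

$$(c_1-MC_2\sigma_0^2)\|e\|_W^2+T|\vartheta|^2+\mu\|Be\|^2-(C_1+MC_2)\|e\|_\omega^2 .$$

By (9), this proves (14) for large $\mu$ and small $\sigma_0$. To obtain coercivity of $\mathfrak b$, take $\bar z=z^\dagger$, replace $h$ by $sh$, divide by $s^2$ and let $s\to0$. ∎

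**Proof under Assumption 5.1:** Take $\rho=w$, $\eta=1$ and $\sigma_0\le1$, so that $\kappa=1$.

For $z=z^\dagger+(\vartheta,e)$, we have $E(z)=Le+l+q$ with a lower-order term $l$ and $\|q\|\le C\sqrt T|\vartheta|$. Lemma 5.2 with equal factors gives

$$\|e\|_W^2\le C\big(\|E(z)\|^2+T|\vartheta|^2+\|e\|_\omega^2\big).\tag{18}$$

Together with Assumption 5.1 and (9), this proves (15) for large $\mu$. Linearizing (15) at $z^\dagger$ shows that $\mathfrak b$ is coercive. For large $\mu$, Lemma 5.2 and (9) also give

$$\langle E(\theta,u)-E(\theta,u-e'),E_u(\theta,u)e'\rangle_\rho+\mu\|Be'\|^2\ge c\|e'\|_W^2\tag{19}$$

for all $\theta\in\Theta$ and $u,e'\in W$. We now fix $\mu$.

Let $z$ and $\bar z$ be as in the proposition. Define the sensitivity $S\vartheta\in W$ by requiring that $\hat h=(\vartheta,S\vartheta)$ be $\mathfrak b$-orthogonal to $\{0\}\times W$. Lemma 5.3 gives

$$\|\hat h\|_{X,\mathrm{ul}}\le C|\vartheta|\le C\sigma_0.$$

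Put $h'=h-\hat h=(0,e')$ and $\hat z=\bar z+\hat h$. Then $\|\hat h\|_X+\|h'\|_X\le C\|h\|_X$. Split

$$E(z)-E(\bar z)=a_1+b_1,\qquad E'(z)h=a_2+b_2,$$

where

$$a_1=E(z)-E(\hat z),\quad b_1=E(\hat z)-E(\bar z),\quad a_2=E'(z)h',\quad b_2=E'(z)\hat h.$$

Let $q=E^\dagger\hat h$. Estimates (6) and (7) give, for $i=1,2$,

$$\|a_i\|\le C\|h\|_X,\qquad\|b_i-q\|\le C\sigma_0\|h\|_X,\qquad\|a_i-E^\dagger h'\|_k\le C(\sigma_0+\|h'\|_{X,k})\|h'\|_{X,k}.$$

Since $\|q\|\le C\|h\|_X$ and $\|q\|_{\mathrm{ul}}\le C\sigma_0$, summing the last estimate against $\|q\|_k$ yields

$$|\langle q,a_i-E^\dagger h'\rangle_\rho|\le C\sigma_0\|h\|_X^2.$$

The left-hand side of (14) is therefore at least

$$\big(\langle a_1,a_2\rangle_\rho+\mu\|Be'\|^2\big)+2\mathfrak b(\hat h,h')+\mathfrak b(\hat h,\hat h)-C\sigma_0\|h\|_X^2 .$$

The points $z$ and $\hat z$ have the same parameter, so (19) bounds the bracket below by $c\|h'\|_X^2$. The second term vanishes, and the third is at least $c\|\hat h\|_X^2$. This proves (14) for small $\sigma_0$. ∎

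### 5.5. Proof of Theorems 5.1 and 5.2

Take $\rho$ and $\mu$ from Proposition 5.1, and $(z^*,p^*)$ from Lemma 5.4. For Theorem 5.1, set $p\equiv0$. Let $\sigma\le\min\{\sigma_0,1/(2A)\}$ be a uniform constant to be fixed in Step 1, and put $\varepsilon_\theta=\sigma/4$. We take $\delta$ so small that

$$\|z^*-z^\dagger\|_{X,\mathrm{ul}}+\|p^*\|_{\mathrm{ul}}\le\varepsilon_\theta .$$

Under Assumption 5.2, let $\mathcal D=\Theta\times W$. Under Assumption 5.1, let $\mathcal D=\{|\theta-\theta^*|\le\sigma\}\times W$. For every admissible start, $\theta^*\in\Theta_0$ and $\Theta_0\times W\subset\mathcal D$.

*Step 1: the basic inequality.* Let $z=z^*+h\in\mathcal D$, with $h=(\vartheta,e)$. Let $p\in P$ and $q=p-p^*$. Subtracting $\mathcal L_z(z^*,p^*)h_\kappa=0$ gives

$$\begin{aligned}\mathcal L_z(z,p)h_\kappa={}&\langle E(z)-E(z^*),E'(z)h_\kappa\rangle_\rho+\mu\|Be\|^2\\&+\langle\rho E(z^*)+p^*,(E'(z)-E'(z^*))h_\kappa\rangle+\langle q,E'(z)h_\kappa\rangle .\end{aligned}$$

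The first line is at least $c_0\|h\|_X^2$ by (14). The next term has modulus at most $C\sigma\|h\|_X^2$ by (6). Since $(1-\kappa)|\vartheta|\le\min\{|\vartheta|,|\vartheta|^2/\eta\}$, estimates (6) and (7) also give

$$\|E'(z)h_\kappa-E(z)+E(z^*)\|_k\le C\|h\|_{X,k}^2 .$$

As $\|q\|_{\mathrm{ul}}\le2\sigma$, we can fix $\sigma$ so that

$$\mathcal L_z(z,p)h_\kappa\ge\tfrac{c_0}2\|h\|_X^2+\langle q,E(z)-E(z^*)\rangle.\tag{20}$$

*Step 2: global optimality.* Solutions of $dz/ds=-h_\kappa$ stay in $\mathcal D$ and tend to $z^*$. By (20) with $p=p^*$, the function $\mathcal L(\cdot,p^*)$ strictly decreases along every nonconstant solution. So $z^*$ is its unique minimizer on $\mathcal D$.

For problem (3), this function is $J$. For problem (2), it equals $J=\frac\mu2\|Bu-y\|^2$ on the feasible set. Under Assumption 5.2, this proves the first assertion of both theorems.

Under Assumption 5.1, let $z\in\Theta\times W$ satisfy $J(z)\le J(z^*)$. We have $J(z^*)\le CT\delta^2$, where $C$ may depend on $K$ for problem (2). Then (15) gives $|\theta-\theta^\dagger|\le C\delta$. For small $\delta$, this implies $z\in\mathcal D$, and the first assertions follow again.

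Under Assumption 5.2, a stationary point $z$ of (3) satisfies $J'(z)h_\kappa\le0$, because $z-h_\kappa\in\Theta\times W$. Then (20) forces $z=z^*$.

*Step 3: convergence of (4).* Define

$$\psi(\vartheta)=\begin{cases}\frac12|\vartheta|^2,&|\vartheta|\le\eta,\\ \eta|\vartheta|-\frac12\eta^2,&|\vartheta|>\eta,\end{cases}\qquad\mathcal V=T\psi(\vartheta)+\frac1{2\lambda}\|e\|_W^2+\frac12\|q\|^2 .$$

Then $\nabla\psi(\vartheta)=\kappa\vartheta$. As $|\vartheta|\le A$, the function $\mathcal V$ is equivalent to $\|h\|_X^2+\|q\|^2$, with constants that are uniform apart from $\lambda$.

The normal cone terms contribute nonpositively to $d\mathcal V/dr$, since $\theta^*\in\Theta_0$ and $p^*\in P$. In both problems, $\langle q,E(z^*)\rangle=0$. Hence (20) gives, for almost every $r$,

$$\frac{d\mathcal V}{dr}\le-\mathcal L_z(z,p)h_\kappa+\langle q,E(z)\rangle\le-\tfrac{c_0}2\|h\|_X^2.\tag{21}$$

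Both flows are therefore bounded and exist for all $r\ge0$. For (4) we have $q=0$, so (21) gives exponential decay. This proves Theorem 5.1.

*Step 4: convergence of (5).* Constants may now depend on $\lambda$ and $K$. As in the convex case [25], we add a cross term to $\mathcal V$. Let $R=E_u(z^\dagger)^{-1}$, $\tilde e=Rq$ and $\mathcal U=\lambda^{-1}(e,Rq)_W$. Using $E(z^*)=0$ and stationarity, we find

$$\begin{aligned}\mathcal L_u(z,p)\tilde e={}&\langle E(z),E_u(z)\tilde e\rangle_\rho+\mu\langle Be,B\tilde e\rangle\\&+\langle p,(E_u(z)-E_u(z^*))\tilde e\rangle+\langle q,E_u(z^*)\tilde e\rangle .\end{aligned}$$

By (6) and (7), the first three terms are bounded in modulus by $C\|h\|_X\|q\|$. The last is at least $(1-C\delta)\|q\|^2\ge\frac12\|q\|^2$ for small $\delta$.

At points of differentiability, $dp/dr$ is orthogonal to $\mathcal N_P(p)$. Thus $\|dp/dr\|\le\|E(z)\|\le C\|h\|_X$, and

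$$\frac{d\mathcal U}{dr}=-\mathcal L_u(z,p)\tilde e+\lambda^{-1}\Big(e,R\frac{dp}{dr}\Big)_W\le-\tfrac14\|q\|^2+C\|h\|_X^2 .$$

For small $\varepsilon>0$, the function $\mathcal V+\varepsilon\mathcal U$ is equivalent to $\|h\|_X^2+\|q\|^2$. By (21), its derivative is at most $-c(\|h\|_X^2+\|q\|^2)$. This proves Theorem 5.2. ∎

**Corollary 5.1:** *In Theorem 5.1, take $\lambda=1$ and an admissible start with $\|u^0\|_W\le A\sqrt T$, for example $u^0=0$. There is a uniform step size for which the projected explicit Euler method for (4) converges linearly to $z^*$ at a uniform rate.*

**Proof:** By (6), (7) and $J'(z^*)=0$,

$$\|J'(z)\|_{X^*}\le C\big(1+\|e\|_W/\sqrt T\big)\|h\|_X .$$

The gradient of $\psi$ is 1-Lipschitz, and projection onto $\Theta_0$ does not increase $|\vartheta|$. By (20), a step of size $\tau$ changes $\mathcal V$ by at most

$$-\tfrac12\tau c_0\|h\|_X^2+\tfrac12\tau^2\|J'(z)\|_{X^*}^2.$$

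Initially $\mathcal V\le CT$. For a small uniform $\tau$, induction shows that each step multiplies $\mathcal V$ by at most $1-c\tau$. ∎

**Remark 5.1:** Noise of any size is tolerated in a weaker sense. Define $\mathcal V$ relative to $z^\dagger$ and use (14) with $\bar z=z^\dagger$. Along (4), this gives $d\mathcal V/dr\le-c_0\|h\|_X^2+\mu\|y-Bu^\dagger\|\|h\|_X$. Hence, for every admissible start,

$$\|z(r)-z^\dagger\|_X\le C_\lambda\big(\mathrm e^{-\alpha_\lambda r}\|z(0)-z^\dagger\|_X+\|y-Bu^\dagger\|\big).$$

The asymptotic parameter error is thus bounded by a constant times the root mean square noise.

**Remark 5.2:** Under Assumption 5.1, start (4) from each point of an $\varepsilon_\theta$-net of $\Theta$, with arbitrary states. At least one run converges to the global minimizer. The number of runs does not depend on $T$.

## 6. Discussion of the assumptions

**Remark 6.1 (Assumption 2.1):** No sign condition is imposed on $f_u$. Polynomial kinetics satisfy the assumption after a smooth cut-off outside a bounded range that contains the true concentrations. The cut-off preserves $z^\dagger$ and Assumption 5.2. The theorems then concern the cut-off model, and for exact data they recover $z^\dagger$ itself.

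**Remark 6.2 (Assumption 5.1):** For fixed $T$, the assumption holds with some $\gamma>0$ exactly when the parameter is identifiable from the window in both the model and its linearization, that is:

- $E(\theta,u)=0$ and $1_\omega(u-u^\dagger)=0$ imply $\theta=\theta^\dagger$;
- $E^\dagger(\vartheta,e)=0$ and $1_\omega e=0$ imply $\vartheta=0$.

Necessity follows by evaluation and linearization. For sufficiency, suppose that $z_j=z^\dagger+(\vartheta_j,e_j)$ satisfies $\vartheta_j\ne0$ and $\|E(z_j)\|+\|1_\omega e_j\|=o(|\vartheta_j|)$. Estimate (18), which does not use Assumption 5.1, and the first inequality in (9) give $\|e_j\|_W=O(|\vartheta_j|)$.

If a subsequence of $\vartheta_j$ has a nonzero limit, then a weak limit of $z_j$ violates the first condition, since $W$ embeds compactly in $Y$. Otherwise, a weak limit of $(\vartheta_j,e_j)/|\vartheta_j|$ violates the second.

A value of $\gamma$ independent of $T$ means that the experiment remains informative on average. This can fail when only an initial transient identifies the parameters.

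**Remark 6.3 (Assumption 5.2):** Diffusion coefficients, velocities, source strengths and mass-action rate constants all enter affinely. The excitation condition says that the terms they multiply are linearly independent in the window.

If $\xi(t,\cdot)$ is real analytic in $\Omega$ for $\nu$-almost every $t$, then independence in $\omega_0$ is equivalent to independence in $\Omega$. The latter is necessary for identifiability from any observations of the state. Indeed, $\xi\vartheta=0$ implies $E(\theta^\dagger+s\vartheta,u^\dagger)=0$ for small $s$.

**Remark 6.4 (Assumption 5.3):** For fixed $T$, the assumption holds whenever the linearized steady-state operator is invertible. Suppose, more strongly, that $(\mathcal C_u(\theta^\dagger,t,u^\dagger)e,e)_{L^2}\le-c\|e\|_{H^1}^2$ for all $t$. Then the energy inequality and (8) bound $K$ independently of $T$. This condition concerns only the true trajectory.

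For unstable trajectories, $K$ may grow exponentially in $T$. Theorem 5.2 is then not uniform in $T$, but Theorem 5.1 still is.

## 7. Application

### 7.1. An oscillator: comparison with the reduced formulation

Identify $\mathbb R^2$ with $\mathbb C$ and consider

$$0=\Delta u(0)+1-u(0),\qquad u_t=\Delta u+i\theta u,\qquad\Theta=[-1,1],$$

with $\theta^\dagger=0$ and exact data. Here $u^\dagger=1$, and $\xi=i$ for $t>0$. Assumption 5.2 holds with $\gamma=|\omega_0|$ for all $T$. For large $N$, flow (4) therefore converges from every start at a rate independent of $T$.

The partially reduced flow of [2], started at the steady state, is the gradient flow of

$$j(\theta)=\tfrac12\|B(\mathrm e^{i\theta t}-1)\|^2=\frac{|\omega|T}2\Big(1+\operatorname{sinc}^2\frac\theta{2N}-2\operatorname{sinc}\theta T\Big),$$

where $\operatorname{sinc}s=\sin(s)/s$. Consider an interval $T^{-1}[2\pi k-\frac\pi2,2\pi k+\frac{3\pi}2]\subset(0,1]$ with $k\ge1$. The function $\operatorname{sinc}\theta T$ is negative at both ends and at least $1/T$ at the midpoint. The term $\operatorname{sinc}^2(\theta/2N)$ changes by at most $\pi/(6T)$ between the midpoint and either end.

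Each such interval therefore contains a spurious local minimizer. Their number grows linearly in $T$. For $T\ge11$, the region of attraction of $\theta^\dagger$ lies in $|\theta|<7\pi/(2T)$.

### 7.2. A hidden switch: the role of the weight

Let $\Omega=(0,\ell)$, $\omega=(1,2)$ and $T=2$, with no unknown parameter. For all $t\ge0$, take

$$\mathcal C(u)=u_{xx}-u+6\cdot1_{(\ell-1,\ell)}\,g(u),$$

where $g$ is smooth, $g=0$ on $(-\infty,0]$ and $g=1$ on $[\frac12,\infty)$. Let $u^\dagger=0$ and $y=0$. We show that, for large $\ell$, the functional $J$ with $\rho=1$ has a spurious local minimizer for every $\mu$ and $N$.

Let $\tilde u$ solve $-\tilde u''+\tilde u=6\cdot1_{(\ell-1,\ell)}$ with Neumann conditions. The Green function is at least $\frac12\mathrm e^{-|x-x'|}$, so $\tilde u>1$ on $(\ell-1,\ell)$. On $(0,\ell-1)$, $\tilde u$ is a multiple of $\cosh x$ bounded by $6$. It is therefore $O(\mathrm e^{-\ell})$ in $C^2[0,3]$.

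There is $s>0$, independent of large $\ell$, such that $\|e\|_W\le s$ implies $|e|\le\frac12$. On this ball, $E(\tilde u+e)=(\partial+1-\Delta)e$. Integration by parts gives $\|E(\tilde u+e)\|^2\ge\frac12\|e\|_W^2$. So $J(\tilde u+e)$ is convex on the ball and at least $s^2/4$ on its boundary.

Now take $e=-\chi\tilde u$, where $\chi\in C_c^\infty(0,3)$ equals $1$ on $\omega$. The data term vanishes and $J=O(\mathrm e^{-2\ell})$. For large $\ell$, the minimum over the ball is thus attained in its interior. The minimizing state is at least $\frac12$ on $(\ell-1,\ell)$, so it is not $u^\dagger$. With the weight and constants of Theorem 5.1, in contrast, $u^\dagger$ is the only stationary point.

## 8. Conclusion and outlook

Treating the parabolic solution as a state variable, with a suitably weighted residual, removes the need for a good initial state. It also makes convergence uniform in the length of an informative experiment. For affine parameters that are excited in the window, convergence is global. The examples show that both the full formulation and the weight matter.

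The results have limitations. Every species must diffuse and be observed in the window, so the CCL21 model studied in [2] is not covered. The weight requires a priori values of $A$ and $\gamma$. The Carleman constants may lead to a very fine resolution and a very small noise threshold, and we have not tested the flows numerically. Unobserved species and practical choices of the weight remain open.
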